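# Almost-Sure Safety of Stochastic Reciprocal Control Barrier Functions Follows from Itô's Formula and Fatou's Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of a 2023 letter by So, Clark and Fan concerns a stochastic system that is defined for all time and starts in the interior of its safe set. It states that the system is safe with probability one if the control satisfies the inequality of a reciprocal control barrier function (RCBF). Their argument uses Tanaka's formula, local times, a dominating process and Doob's inequality. We give a short proof, under the same assumptions, that needs none of these. We discount the barrier at the random rate that already appears in the RCBF inequality. The discounted barrier has mean at most one along a localizing sequence, yet it would diverge on any path that reached the boundary. Fatou's lemma then finishes the proof.

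## 1 Introduction

Clark [1,2] extended reciprocal control barrier functions (RCBFs) to stochastic systems and stated that they ensure safety for all time with probability one. So, Clark and Fan [11] found a gap in the induction behind this claim. They showed that the analogous claim for zero-CBFs (ZCBFs) is false, and gave a new argument for RCBFs based on local times [11, Lemma 9 and Theorem 10]. Nishimura and Hoshino [9, Theorem 3] obtain a related guarantee from a Lyapunov test, but assume a proper barrier and a continuous state feedback. The theorem of [11] assumes neither.

This letter proves that theorem with one application of Itô's formula and one limit. The safe set may be unbounded, the noise may be degenerate, the control may depend on the whole past, and the initial state may be random with no finite moments.

The ingredients are classical. Discounting a Lyapunov function at a constant rate is the proof of Khasminskii's non-explosion test [5, Theorem 3.5]. Gyöngy and Krylov [4] use that method on domains, and we borrow from them the device of placing the initial value in the exponent. Random discount rates appear in Robbins and Siegmund [10] and, for stochastic differential equations, in [3, Chapter 2]. Our contribution is the observation that the RCBF inequality supplies its own discount rate. This removes the splitting at a level on which the arguments of [1,2,11] are built.

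## 2 Theorem Statement and an Example

On a filtered probability space satisfying the usual conditions, let $W$ be a Brownian motion and let $u$ be a progressively measurable control with values in $\mathcal U$. Let $x_t\in\mathcal X\subseteq\mathbb R^{n_x}$ solve

$$
\mathrm dx_t=\big(f(x_t)+g(x_t)u_t\big)\,\mathrm dt+\sigma(x_t)\,\mathrm dW_t. \tag{1}
$$

As in [2, Definition 4], a solution is a continuous adapted process on $[0,\infty)$ for which $|f(x_t)+g(x_t)u_t|$ and $|\sigma(x_t)|^2$ are almost surely integrable on bounded intervals. As in [2, Section 4.1], a continuous function $h:\mathcal X\to\mathbb R$ describes the safe set by $C=\{h\ge0\}$ and $\operatorname{int}(C)=\{h>0\}$. For a $C^2$ function $B$, write

$$
\mathcal LB(x,u):=\frac{\partial B}{\partial x}\big(f(x)+g(x)u\big)+\frac12\operatorname{tr}\Big(\sigma^{\mathsf T}\frac{\partial^2B}{\partial x^2}\sigma\Big).
$$

**Definition 1 (RCBF).** A $C^2$ function $B:\operatorname{int}(C)\to\mathbb R$ is an RCBF if there are class-$\mathcal K$ functions $\alpha_1,\alpha_2,\alpha_3$ such that every $x\in\operatorname{int}(C)$ satisfies

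$$
\frac1{\alpha_1(h(x))}\le B(x)\le\frac1{\alpha_2(h(x))} \tag{2}
$$

and admits some $u\in\mathcal U$ with

$$
\mathcal LB(x,u)\le\alpha_3(h(x)). \tag{3}
$$

We follow two standard conventions on which [2,11] also rely. Their "twice differentiable" is read as $C^2$, the hypothesis of Itô's formula. A class-$\mathcal K$ function is continuous, strictly increasing and zero at zero, so that (2) makes $B$ diverge at the boundary.

**Theorem 2 ([11, Theorem 10]).** *Let $x$ solve (1) on $[0,\infty)$ with $x_0\in\operatorname{int}(C)$. Let $B$ be an RCBF, and suppose that $(x_t,u_t)$ satisfies (3) whenever $x_t\in\operatorname{int}(C)$. Then*

$$
\Pr\big(x_t\in\operatorname{int}(C)\text{ for all }t\ge0\big)=1 .
$$

In particular $\Pr(x_t\in C)=1$ for every $t$, which is the conclusion stated in [11]. The next example shows why one cannot simply feed $B$ into the usual Lyapunov test.

**Example 3 (Controlled Brownian Motion).** Take $\mathrm dx_t=u_t\,\mathrm dt+\mathrm dW_t$, $h(x)=x$, $B(x)=1/x$ and $\alpha_i(r)=r$. Then (3) reads $u\ge x^{-1}-x^3$, and the smallest admissible control gives $\mathcal LB=x$. No constant $c$ satisfies $\mathcal LB\le c(1+B)$ on $(0,\infty)$, and $B$ is not proper. Thus $B$ fails both hypotheses of the test in [9, Theorem 1].

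## 3 Source of the Difficulty in Earlier Proofs

The arguments of [1,2,11] look for a *deterministic* bound on the drift of $B(x_t)$. From (2) and (3) they obtain one on the region where $B\ge B(x_0)$. They must then separate the times spent above this level from the times spent below it.

In [1,2], this is done by induction over the crossing times of the level. As [11] points out, those times are not shown to exhaust $[0,\infty)$. In [11], the separation is done by Tanaka's formula. This produces a local time, which is replaced by one of its quantiles to build a process that dominates $B(x_t)$ with high probability. Doob's inequality and a union bound follow. A localization must still be added, since $B(x_t)$ is not yet known to be finite and its stochastic integral need not be a martingale.

Theorem 2 can also be deduced from McKean's argument [8, p. 47], in the form given in [7, Proposition 4.3]. The work is then done by the theorem that a continuous local martingale on a stochastic interval either converges or oscillates between $-\infty$ and $+\infty$ [7, Lemma 4.2].

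We need neither the splitting nor the oscillation theorem. On each path, $\alpha_3(h(x_t))$ is bounded up to any finite exit time, by continuity. The bound is random and may have infinite mean, but it will enter only through a discount factor between zero and one.

## 4 Discounting the Barrier Gives Safety With Probability One

Besides Fatou's lemma, we use two basic facts of stochastic calculus [6, Chapter 5].

**Itô's formula.** If $\mathrm dy_t=b_t\,\mathrm dt+\Sigma_t\,\mathrm dW_t$, the process $y$ stays in an open set $U$, and $F\in C^2(U)$, then

$$
\mathrm dF(y_t)=\Big(\frac{\partial F}{\partial y}b_t+\frac12\operatorname{tr}\Big(\Sigma_t^{\mathsf T}\frac{\partial^2F}{\partial y^2}\Sigma_t\Big)\Big)\mathrm dt+\frac{\partial F}{\partial y}\Sigma_t\,\mathrm dW_t .
$$

**Zero mean.** If $H$ is progressively measurable, $\tau$ is a stopping time and $\mathbb E\int_0^\tau|H_s|^2\,\mathrm ds<\infty$, then $\mathbb E\int_0^\tau H_s\,\mathrm dW_s=0$.

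*Proof of Theorem 2.* Let $T:=\inf\{t\ge0:h(x_t)\le0\}>0$. For $t<T$, write $B_t:=B(x_t)>0$, $a_t:=\alpha_3(h(x_t))\ge0$ and $v_t:=\frac{\partial B}{\partial x}(x_t)\sigma(x_t)$, and define

$$
A_t:=B_0+\int_0^ta_s\,\mathrm ds,\qquad Z_t:=e^{-A_t}(1+B_t).
$$

Then $Z_t>0$ and $Z_0=e^{-B_0}(1+B_0)\le1$.

If $T<\infty$, then $h(x_t)$ is continuous on $[0,T]$ and vanishes at $T$. So $A_t$ stays bounded as $t\uparrow T$, while $B_t\to\infty$ by (2). Hence

$$
\lim_{t\uparrow T}Z_t=\infty\quad\text{on }\{T<\infty\}. \tag{4}
$$

The adapted process $t+B_t+\int_0^t|v_s|^2\,\mathrm ds$ is finite and continuous on $[0,T)$. It tends to infinity as $t\uparrow T$, whether or not $T$ is finite. The first time $\tau_n$ at which it is at least $n$ is therefore a stopping time, with

$$
\tau_n<T,\qquad\tau_n\uparrow T,\qquad\int_0^{\tau_n}|v_s|^2\,\mathrm ds\le n. \tag{5}
$$

The pair $(A,x)$ stopped at $\tau_n$ stays in $\mathbb R\times\operatorname{int}(C)$, so Itô's formula gives

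$$
Z_{\tau_n}=Z_0+\int_0^{\tau_n}e^{-A_s}\big(\mathcal LB(x_s,u_s)-a_s(1+B_s)\big)\,\mathrm ds+\int_0^{\tau_n}e^{-A_s}v_s\,\mathrm dW_s. \tag{6}
$$

The first integral is nonpositive by (3). The second has mean zero by (5), since $e^{-A_s}\le1$. Thus $\mathbb E[Z_{\tau_n}]\le1$, and Fatou's lemma yields

$$
\mathbb E\Big[\liminf_{n\to\infty}Z_{\tau_n}\Big]\le1 .
$$

By (4) and (5), this lower limit is infinite on $\{T<\infty\}$. Hence $\Pr(T<\infty)=0$. ∎

## 5 The Same Proof Gives a Modified ZCBF Condition

The proof never used the upper bound in (2), and it used little about the form of $a_t$. It applies word for word to any $C^2$ function $B\ge0$ on $\operatorname{int}(C)$ that tends to infinity as $h\downarrow0$, provided that

$$
\mathcal LB(x_t,u_t)\le a_t\big(1+B(x_t)\big)\quad\text{for }t<T. \tag{7}
$$

Here $a\ge0$ may be any progressively measurable process whose paths are integrable on bounded intervals.

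This recovers the modified ZCBF condition of [11, Corollary 11], with its correction term $|\tilde\sigma|^2/h$ halved. The constant $1/2$ is the familiar threshold for Bessel processes, which also appears in [11, Lemma 12]. The use of a logarithm to reach it is standard in McKean's argument [7].

**Corollary 4.** *Let $h\in C^2(\mathbb R^{n_x})$, and let $x$ solve (1) on $[0,\infty)$ with $h(x_0)>0$. Write $h_t:=h(x_t)$, $\tilde\mu_t:=\mathcal Lh(x_t,u_t)$ and $\tilde\sigma_t:=\frac{\partial h}{\partial x}(x_t)\sigma(x_t)$. Suppose that, for some class-$\mathcal K$ function $\alpha_3$,*

$$
\tilde\mu_t-\frac{|\tilde\sigma_t|^2}{2h_t}\ge-h_t^2\,\alpha_3(h_t)\quad\text{whenever }h_t>0. \tag{8}
$$

*Then $\Pr(h_t>0\text{ for all }t\ge0)=1$.*

*Proof.* Take $B=h-\ln h$, which is at least one and diverges as $h\downarrow0$. For $t<T$, the chain rule and (8) give

$$
\mathcal LB(x_t,u_t)=\tilde\mu_t-\frac1{h_t}\Big(\tilde\mu_t-\frac{|\tilde\sigma_t|^2}{2h_t}\Big)\le a_t,\qquad a_t:=|\tilde\mu_t|+|h_t|\,\alpha_3(|h_t|).
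$$

On a bounded time interval, $h$ and its first two derivatives are bounded along each path. So $a$ is integrable there, by the definition of a solution, and (7) holds. ∎

## 6 Conclusion

We have given a short proof that a solution defined for all time, started in the interior of the safe set and controlled according to an RCBF, almost surely never reaches the boundary. Using $\alpha_3(h(x_t))$ as a discount rate replaces the crossing times of [1,2] and the local times of [11] by the single identity (6). As in those works, the existence of a solution under the chosen control is an assumption, and must be checked separately in applications.
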